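\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
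\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Cst}{\widetilde{\mathcal{C}}_n}
\newcommand{\Cmin}{\widetilde{\mathcal{C}}_n^{\min}}
\newcommand{\Cquo}{\mathcal{C}_n^{\min}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Output-feedback Orbits and Slices: A Short Convergence Proof\\
for Riemannian Descent near a Minimal LQG Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Kraisler and Mesbahi on direct policy optimization for linear-quadratic Gaussian (LQG) control. Suppose that an optimal controller is minimal, and that the Hessian of the cost there is singular only along the orbit of coordinate transformations. The theorem states that Riemannian gradient descent, with a coordinate-invariant metric and a suitable constant step size, converges locally to this orbit at a linear rate. We give a short, self-contained proof by following the iterates on an affine slice orthogonal to the orbit. The proof rests on the inverse function theorem, one Taylor expansion, and the Cauchy--Schwarz inequality. It requires no quotient manifold theory, sublevel sets, stability certificate, or descent inequality. It also identifies a range of admissible step sizes and shows that the ratio of successive errors has a limit. Separately, we prove that under the standard LQG hypotheses, the Hessian condition follows from minimality of the optimal controller.
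\end{abstract}

\section{Introduction}\label{sect:intro}

Direct policy optimization (PO) designs a controller by running a descent method on its parameters \cite{hu2023}. In linear-quadratic Gaussian (LQG) control these parameters are redundant, since changing the coordinates of the controller state leaves the cost unchanged. Minimizers therefore come in orbits, along which the Hessian is singular \cite{tang2021}. Although the full-order cost has no suboptimal local minima \cite{zheng2026}, this fact gives no rate of convergence.

Kraisler and Mesbahi \cite{km2024} addressed the redundancy with Riemannian gradient descent (RGD) in a coordinate-invariant metric adapted from \cite{krishnaprasad1983}. Their main result \cite[Thm.~5.2]{km2024} is local linear convergence to the orbit of a minimal optimal controller, under a nondegeneracy condition on the Hessian. Their proof first makes the orbit space a Riemannian quotient manifold, using a theorem of Hazewinkel \cite{hazewinkel1980}. Five further lemmas then compare Hessian signatures, confine a component of a sublevel set, bound the stabilizing step sizes, establish a descent inequality, and show that the component is invariant. The rate finally comes from \cite[Thm.~4.19]{boumal2023}.

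In this paper, we obtain the same theorem by tracking the error in place of the cost. Every nearby orbit has a representative $\sfK^*+\xi$, where $\sfK^*$ is the optimum and $\xi$ is orthogonal to its orbit. One step of RGD acts on this representative as
\begin{equation*}
 \xi\mapsto M\xi+O(\|\xi\|^2),\qquad M=M^*,\quad 0\prec M\prec I.
\end{equation*}
Every small ball is then mapped into itself, so a single estimate gives stability and minimality of the iterates together with their linear convergence. The rate in \cite{km2024} is stated as a \emph{limit} of error ratios, whereas a contraction estimate controls only the upper limit. We obtain the limit from the symmetry of $M$.

The proof is complete at the end of \S\ref{sect:conv} and uses no result of \cite{km2024}. In \S\ref{sect:hess}, which the proof does not need, we show that the Hessian condition holds at every minimal optimal controller. The condition was observed in \cite{km2024} for random plants, and we know of no earlier proof.

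The ideas that we combine have a long history. Linearizing at a fixed point is Ostrowski's method \cite[\S10.1]{ortega1970}, RGD is analyzed in charts in \cite[\S4.5]{absil2008}, and slices are a standard tool for group actions \cite{palais1961}. Closest in spirit, Henning and Yadav \cite{henning2024} remove the phase symmetry of the Gross--Pitaevskii energy by correcting the phase at each step, and then apply Ostrowski's theorem. Rebjock and Boumal \cite{rebjock2023} treat general non-isolated minima through the Polyak--\L{}ojasiewicz inequality. The existence of limiting rates for perturbed linear recursions belongs to Poincar\'e--Perron theory \cite{coffman1964}. Our argument for it perturbs the familiar log-convexity of $t\mapsto\|M^t\xi\|$.

\section{Preliminaries and Notation}\label{sect:prelim}

The plant and the full-order controller are
\begin{align*}
 \dot x&=Ax+Bu+w, & y&=Cx+v,\\
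 \dot\zeta&=A_\sfK\zeta+B_\sfK y, & u&=C_\sfK\zeta,
\end{align*}
with $x,\zeta\in\bbR^n$, $u\in\bbR^m$, and $y\in\bbR^p$. The independent white noises $w,v$ have intensities $W\succeq0$, $V\succ0$, and the cost weights are $Q\succeq0$, $R\succ0$. Throughout, we make the standard LQG hypotheses of \cite{km2024}: $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable.

Controllers $\sfK=(A_\sfK,B_\sfK,C_\sfK)$ and directions $\bfV=(E,F,G)$ are elements of the same vector space $\calV_n$. Put
\begin{gather*}
 A_\cl=\mat{A&BC_\sfK\\B_\sfK C&A_\sfK},\\
 B_\cl=\diag(I_n,B_\sfK),\qquad C_\cl=\diag(C,C_\sfK),\\
 W_\cl=\diag(W,B_\sfK VB_\sfK^\tp),\qquad
 Q_\cl=\diag(Q,C_\sfK^\tp RC_\sfK).
\end{gather*}
Let $\Cst$ be the set of controllers for which $A_\cl$ is Hurwitz, and let $\Cmin$ be its subset of minimal (controllable and observable) controllers. Both are open in $\calV_n$. Write $\bbL(A_\cl,Y)$ for the solution $X$ of $A_\cl X+XA_\cl^\tp=-Y$. The LQG cost
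\begin{equation*}
 J(\sfK)=\tr\big(Q_\cl\,\bbL(A_\cl,W_\cl)\big)
\end{equation*}
is rational and smooth on $\Cst$. Its Euclidean Hessian is denoted by $\Hess J$.

For $S\in\GL_n$, the coordinate transformation
\begin{equation*}
 \calT_S(\sfK)=(SA_\sfK S^{-1},\,SB_\sfK,\,C_\sfK S^{-1})
\end{equation*}
is a linear automorphism of $\calV_n$. It changes the closed-loop coordinates by $\hat S=\diag(I_n,S)$, and it preserves $\Cst$, $\Cmin$, and $J$. The orbit of $\sfK$ is denoted by $[\sfK]$, and $\Cquo=\Cmin/\GL_n$ carries the quotient topology.

\section{Riemannian PO for LQG}\label{sect:alg}

Let $\inner{\cdot,\cdot}_\sfK$ be a smooth Riemannian metric on $\Cmin$ that is \emph{coordinate-invariant}, meaning that every $\calT_S$ is an isometry. The gradient is defined by $\inner{\nabla J(\sfK),\bfV}_\sfK=dJ_\sfK(\bfV)$. With step size $1/L$, RGD is the iteration
\begin{equation}\label{eq:rgd}
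 \sfK_{t+1}=\Psi(\sfK_t),\qquad
 \Psi(\sfK):=\sfK-\tfrac1L\nabla J(\sfK).
\end{equation}
The map $\Psi:\Cmin\to\calV_n$ is smooth. Since $\calT_S$ is a linear isometry preserving $J$, we have $\nabla J\circ\calT_S=\calT_S\circ\nabla J$, and so
\begin{equation}\label{eq:equiv}
 \Psi\circ\calT_S=\calT_S\circ\Psi.
\end{equation}
Nothing else about the metric will be used.

\subsection{The Krishnaprasad--Martin metric}

For completeness, we check that the metric of \cite{km2024} is of this type. Let $W_c,W_o$ be the controllability and observability Gramians of $(A_\cl,B_\cl,C_\cl)$. The derivatives of these three matrices along $\bfV$ are
\begin{equation*}
 \bfE=\mat{0&BG\\FC&E},\quad \bfF=\mat{0&0\\0&F},\quad
 \bfG=\mat{0&0\\0&G}.
\end{equation*}
Given $c_1>0$ and $c_2,c_3\ge0$, the Krishnaprasad--Martin (KM) form is the symmetric bilinear form with
\begin{multline}\label{eq:km}
 \inner{\bfV,\bfV}_\sfK=c_1\tr(W_o\bfE W_c\bfE^\tp)\\
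 +c_2\tr(\bfF^\tp W_o\bfF)+c_3\tr(\bfG W_c\bfG^\tp).
\end{multline}

\begin{lemma}\label{lem:km}
The form \eqref{eq:km} is smooth and coordinate-invariant on $\Cmin$. It is positive definite if and only if\footnote{Condition \eqref{eq:weights} is tacit in \cite{km2024}, whose algorithm inverts the Gram matrix of \eqref{eq:km} to define $\nabla J$. It is thus no added restriction.}
\begin{equation}\label{eq:weights}
\begin{gathered}
 c_2>0\ \text{ or }\ \rank C=p,\quad\text{and}\\
 c_3>0\ \text{ or }\ \rank B=m.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
The Gramians solve Lyapunov equations, so they are smooth in $\sfK$. Under $\calT_S$, the matrices $W_c$, $W_o$, $\bfE$, $\bfF$, $\bfG$ become $\hat SW_c\hat S^\tp$, $\hat S^{-\tp}W_o\hat S^{-1}$, $\hat S\bfE\hat S^{-1}$, $\hat S\bfF$, $\bfG\hat S^{-1}$, which leaves each trace unchanged.

A left eigenvector $(a,b)$ of $A_\cl$ annihilating $B_\cl$ would have $a=0$, $bB_\sfK=0$, and $bA_\sfK=\lambda b$. A right eigenvector $(a,b)$ in $\ker C_\cl$ would have $Ca=0$, $C_\sfK b=0$, $Aa=\lambda a$, and $A_\sfK b=\lambda b$. Minimality of $\sfK$ and observability of $(A,C)$ exclude both, so $W_c,W_o\succ0$ by the Popov--Belevitch--Hautus test. Hence \eqref{eq:km} is nonnegative, and it vanishes exactly when $E$, $FC$, $BG$, $c_2F$, and $c_3G$ all do. This forces $\bfV=0$ precisely under \eqref{eq:weights}.
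\end{proof}

\section{A Slice for the Orbit Space}\label{sect:slice}

Fix $\sfK^*=(A_*,B_*,C_*)\in\Cmin$. From now on, $\inner{\cdot,\cdot}$ and $\|\cdot\|$ denote the metric at $\sfK^*$, regarded as a fixed Euclidean structure on $\calV_n$. The tangent space to the orbit at $\sfK^*$ is the image of the differential of $S\mapsto\calT_S(\sfK^*)$ at $I$:
\begin{equation*}
 \calV_*=\{(XA_*-A_*X,\,XB_*,\,-C_*X):X\in\bbR^{n\times n}\}.
\end{equation*}
Let $\calH=\calV_*^\perp$ and $\calB_r=\{\xi\in\calH:\|\xi\|<r\}$. For small $\xi\in\calH$, set
\begin{equation*}
 \calR(\xi):=[\sfK^*+\xi].
\end{equation*}
In \cite{km2024}, tangent vectors at $[\sfK^*]$ are identified with their lifts to $\calH$. Under this identification, $\|\cdot\|$ and $\calR$ are, by definition, the quotient norm and the retraction $\calR_{[\sfK^*]}$ used there.

\begin{lemma}\label{lem:slice}
There exist $\rho>0$, an open neighborhood $\calN\subset\Cmin$ of $\sfK^*$, and a smooth map $\eta:\calN\to\calH$ such that:
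\begin{enumerate}
\item[(i)] $[\sfK]=\calR(\eta(\sfK))$ on $\calN$, and $\eta(\sfK^*+\xi)=\xi$ on $\calB_\rho$;
\item[(ii)] $\calR$ is continuous and injective on $\calB_\rho$, and $\calR(\calB_r)$ is open in $\Cquo$ for $0<r\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The observability matrix $\calO(\sfK)$ of $(A_\sfK,C_\sfK)$ has the smooth left inverse $\calO^\dagger=(\calO^\tp\calO)^{-1}\calO^\tp$ on $\Cmin$. Since $\calO(\calT_S\sfK)S=\calO(\sfK)$,
\begin{equation}\label{eq:recover}
 S=\calO(\calT_S\sfK)^\dagger\,\calO(\sfK).
\end{equation}
Thus $S\mapsto\calT_S(\sfK^*)$ has a smooth left inverse, and its differential at $I$ is an isomorphism onto $\calV_*$. As $\calV_n=\calV_*\oplus\calH$, the map $\Phi(S,\xi)=\calT_S(\sfK^*+\xi)$ on $\GL_n\times\calH$ has an invertible differential at $(I,0)$. By the inverse function theorem, it takes a neighborhood $\calG\times\calB_\sigma$ of $(I,0)$ diffeomorphically onto an open set $\calN\subset\Cmin$. The second component $\eta$ of its inverse satisfies (i) for any $\rho\le\sigma$.

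Choose $\rho\le\sigma$ so that $\calO(\sfK^*+\xi')^\dagger\calO(\sfK^*+\xi)\in\calG$ for all $\xi,\xi'\in\calB_\rho$. If such $\xi,\xi'$ satisfy $\calR(\xi)=\calR(\xi')$, then $\Phi(S,\xi)=\Phi(I,\xi')$ for some $S$. By \eqref{eq:recover}, $S\in\calG$, and therefore $\xi=\xi'$. The map $\calR$ is continuous because the quotient map is. Finally, the preimage of $\calR(\calB_r)$ in $\Cmin$ is the union of the open sets $\calT_S(\Phi(\calG\times\calB_r))$, $S\in\GL_n$.
\end{proof}

\section{Local Linear Convergence}\label{sect:conv}

We work under the hypothesis of \cite[Assumption~5.1]{km2024}.

\begin{assumption}\label{assump}
The controller $\sfK^*$ is minimal, it minimizes $J$ over $\Cst$, and $\ker\Hess J(\sfK^*)=\calV_*$.
\end{assumption}

Define the operator $\Lambda$ on $\calV_n$ by
\begin{equation*}
 \inner{\Lambda\bfV,\bfW}=\Hess J(\sfK^*)[\bfV,\bfW].
\end{equation*}
It is self-adjoint and positive semidefinite, with kernel $\calV_*$. It therefore preserves $\calH$, and its extreme eigenvalues there satisfy $0<\lambda_{\min}\le\lambda_{\max}$.

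\begin{theorem}\label{thm:main}
Let the metric be smooth and coordinate-invariant, for example the KM metric under \eqref{eq:weights}, and let Assumption~\ref{assump} hold. For any $L>\lambda_{\max}$ and $\theta\in(1-\lambda_{\min}/L,\,1)$, there is $r>0$ such that $\calU=\calR(\calB_r)$ is an open neighborhood of $[\sfK^*]$ with the following property. Whenever $[\sfK_0]\in\calU$, the iterates \eqref{eq:rgd} are stabilizing and minimal, $[\sfK_t]=\calR(\xi_t)$ for a unique $\xi_t\in\calB_r$, and
\begin{equation*}
 \|\xi_{t+1}\|\le\theta\|\xi_t\|\qquad(t\ge0).
\end{equation*}
In particular, $[\sfK_t]$ stays in $\calU$ and converges to $[\sfK^*]$. If $[\sfK_0]\ne[\sfK^*]$, then no $\xi_t$ vanishes, and the following limit exists:
\begin{equation}\label{eq:limit}
 \lim_{t\to\infty}\frac{\|\xi_{t+1}\|}{\|\xi_t\|}
 \le1-\frac{\lambda_{\min}}{L}<1.
\end{equation}
\end{theorem}

This contains \cite[Thm.~5.2]{km2024}, which asserts convergence for some $L$, together with the definition of the rate in its footnote. The proof compares RGD with the self-adjoint operator $M=(I-\Lambda/L)|_\calH$. Its eigenvalues are at least $1-\lambda_{\max}/L>0$, and its norm is $1-\lambda_{\min}/L$. We first express one step on the slice.

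\begin{lemma}\label{lem:step}
There is a map $f$, defined near $0$ in $\calH$ and with values in $\calH$, such that $f(\xi)=M\xi+O(\|\xi\|^2)$ and
\begin{equation*}
 [\sfK]=\calR(\xi)\ \Longrightarrow\
 \Psi(\sfK)\in\Cmin,\ \ [\Psi(\sfK)]=\calR(f(\xi)).
\end{equation*}
\end{lemma}
\begin{proof}
Differentiate $\inner{\nabla J(\sfK),\bfW}_\sfK=dJ_\sfK(\bfW)$ at $\sfK^*$. The derivative of the metric drops out because $\nabla J(\sfK^*)=0$, so the Jacobian of $\nabla J$ at $\sfK^*$ is $\Lambda$. Thus $\Psi$ fixes $\sfK^*$, and its differential there restricts to $M$ on $\calH$. For small $\xi$, the point $\Psi(\sfK^*+\xi)$ lies in $\calN$, and we may set
\begin{equation*}
 f(\xi):=\eta\big(\Psi(\sfK^*+\xi)\big).
\end{equation*}
By Lemma~\ref{lem:slice}(i), $f(0)=0$ and $d\eta_{\sfK^*}$ is the identity on $\calH$. Hence $df_0=M$, and Taylor's theorem gives the expansion. If $\sfK=\calT_S(\sfK^*+\xi)$, then $\Psi(\sfK)=\calT_S\Psi(\sfK^*+\xi)$ by \eqref{eq:equiv}. This controller lies in $\Cmin$, and its orbit is $\calR(f(\xi))$ by Lemma~\ref{lem:slice}(i).
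\end{proof}

\smallskip
\noindent\textit{Proof of Theorem~\ref{thm:main}:}
Choose $c>0$ and then $r\le\rho$ so that $\|f(\xi)-M\xi\|\le c\|\xi\|^2$ on $\calB_r$ and
\begin{equation*}
 cr<\min\{\theta-\|M\|,\ 1-\lambda_{\max}/L\}.
\end{equation*}
The triangle inequality gives $0<\|f(\xi)\|\le\theta\|\xi\|$ for nonzero $\xi\in\calB_r$, so $f$ maps $\calB_r$ into itself. By Lemma~\ref{lem:step} and induction, $\sfK_t\in\Cmin$ and $[\sfK_t]=\calR(\xi_t)$, where $\xi_{t+1}=f(\xi_t)$. Together with Lemma~\ref{lem:slice}(ii), this proves everything except \eqref{eq:limit}.

Let $\xi_0\neq0$. Write $\xi_{t+1}=M\xi_t+e_t$, so that $\|e_t\|\le c\|\xi_t\|^2$, and put $q_t=\|\xi_{t+1}\|/\|\xi_t\|$. Since $M$ is self-adjoint,
\begin{align*}
 \|\xi_{t+1}\|^2
 &=\inner{\xi_t,\xi_{t+2}}+\inner{e_t,\xi_{t+1}}-\inner{\xi_t,e_{t+1}}\\
 &\le\|\xi_t\|\,\|\xi_{t+2}\|+2c\,\|\xi_t\|^2\|\xi_{t+1}\|.
\end{align*}
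Dividing by $\|\xi_t\|\|\xi_{t+1}\|$ gives $q_t\le q_{t+1}+2c\|\xi_t\|$. The sequence $q_t+2c\sum_{j<t}\|\xi_j\|$ is therefore nondecreasing. It is bounded, because $q_t\le\theta$ and $\sum_j\|\xi_j\|<\infty$. Hence $q_t$ converges, and $q_t\le\|M\|+c\|\xi_t\|$ yields \eqref{eq:limit}.
\hfill$\blacksquare$

\section{Minimality Implies the Hessian Condition}\label{sect:hess}

We now show that the last part of Assumption~\ref{assump} is redundant. Theorem~\ref{thm:main} thus applies at every minimal optimal controller.

\begin{proposition}\label{prop:hess}
Under the hypotheses of \S\ref{sect:prelim}, if $\sfK^*$ is minimal and minimizes $J$ over $\Cst$, then $\ker\Hess J(\sfK^*)=\calV_*$.
\end{proposition}

The inclusion $\calV_*\subset\ker\Hess J(\sfK^*)$ is known \cite{tang2021}. For the converse, we rederive the classical formula for the excess cost in terms of the Youla parameter \cite[Ch.~14]{zhou1996}. Zheng and Tang \cite{zheng2026} also relate the Hessian to the Youla parameterization, in order to find negative curvature at suboptimal controllers.

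We use one standard fact \cite[Ch.~13]{zhou1996}. Under the hypotheses of \S\ref{sect:prelim}, there are symmetric matrices $P,\Sigma$ such that, with $\Gamma=R^{-1}B^\tp P$ and $H=\Sigma C^\tp V^{-1}$,
\begin{equation*}
 A^\tp P+PA+Q=\Gamma^\tp R\Gamma,\quad
 A\Sigma+\Sigma A^\tp+W=HVH^\tp,
\end{equation*}
and both $A-B\Gamma$ and $A-HC$ are Hurwitz. Write $\Theta_\sfK(s)=C_\sfK(sI-A_\sfK)^{-1}B_\sfK$.

\begin{lemma}\label{lem:excess}
Let $\sfK^*$ minimize $J$ over $\Cst$. For $\sfK\in\Cst$,
\begin{equation}\label{eq:excess}
 J(\sfK)-J(\sfK^*)=\|R^{1/2}Z_\sfK V^{1/2}\|_{H_2}^2,
\end{equation}
where $Z_\sfK=D\,(\Theta_\sfK-\Theta_{\sfK^*})\,Y_\sfK$ is stable. Here $D$ and $Y_\sfK$ are rational and tend to the identity as $s\to\infty$. The factor $D$ does not depend on $\sfK$, and $Y_\sfK(s)$ is continuous in $\sfK$ for each $s>0$.
\end{lemma}
\begin{proof}
Put $\hat P=\diag(P,0)$, $\hat\Sigma=\diag(\Sigma,0)$, $\hat B=[H^\tp\ B_\sfK^\tp]^\tp$, and $\hat C=[\Gamma\ \ C_\sfK]$. Block multiplication gives
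\begin{align*}
 A_\cl\hat\Sigma+\hat\Sigma A_\cl^\tp&=\hat BV\hat B^\tp-W_\cl,\\
 A_\cl^\tp\hat P+\hat PA_\cl&=\hat C^\tp R\hat C-Q_\cl.
\end{align*}
By the first identity, $\bbL(A_\cl,W_\cl)=\hat\Sigma+\hat X$ with $\hat X=\bbL(A_\cl,\hat BV\hat B^\tp)$. By the second,
\begin{equation*}
 J(\sfK)=\tr(Q\Sigma)+\tr(PHVH^\tp)+\tr(R\hat C\hat X\hat C^\tp).
\end{equation*}
The last term is $\|R^{1/2}Z_\sfK V^{1/2}\|_{H_2}^2$, where we define $Z_\sfK:=\hat C(sI-A_\cl)^{-1}\hat B$.

This $Z_\sfK$ is the transfer matrix from $\nu$ to $z=u+\Gamma\hat x$ in the loop
\begin{equation*}
 \dot{\hat x}=A\hat x+Bu+H\nu,\quad y=C\hat x+\nu,\quad u=\Theta_\sfK y.
\end{equation*}
Eliminating $\nu$ gives $\hat x=\Omega(Bu+Hy)$, with $\Omega=(sI-A+HC)^{-1}$. Hence $Z_\sfK=(D\Theta_\sfK+\Gamma\Omega H)Y_\sfK$, where
\begin{equation*}
 D=I+\Gamma\Omega B,\qquad
 Y_\sfK=I+[C\ \ 0](sI-A_\cl)^{-1}\hat B.
\end{equation*}
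The observer-based controller $(A-B\Gamma-HC,H,-\Gamma)$ is stabilizing, since its closed-loop eigenvalues are those of $A-B\Gamma$ and $A-HC$. It produces $u=-\Gamma\Omega(Bu+Hy)$, and so $z=0$. Optimality therefore forces $Z_{\sfK^*}=0$, which gives \eqref{eq:excess}. Since $Y_{\sfK^*}$ is invertible, it also gives $\Gamma\Omega H=-D\Theta_{\sfK^*}$, and the factorization follows.
\end{proof}

\smallskip
\noindent\textit{Proof of Proposition~\ref{prop:hess}:}
The orbit of $\sfK^*$ consists of minimizers, so $dJ$ vanishes on it. Differentiating along the orbit gives $\calV_*\subset\ker\Hess J(\sfK^*)$.

Conversely, let $\bfV=(E,F,G)$ lie in the kernel. Then $J(\sfK^*+\epsilon\bfV)-J(\sfK^*)=o(\epsilon^2)$, and \eqref{eq:excess} shows that $Z_{\sfK^*+\epsilon\bfV}/\epsilon\to0$ in $H_2$. By Cauchy--Schwarz in the Laplace integral, the same holds at each real $s>0$. For large $s$, the matrices $D(s)$ and $Y_{\sfK^*}(s)$ are invertible. The derivative of $\Theta_\sfK$ at $\sfK^*$ along $\bfV$ must therefore vanish:
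\begin{equation*}
 \mat{C_*&G}\Big(sI-\mat{A_*&E\\0&A_*}\Big)^{-1}\mat{F\\B_*}\equiv0.
\end{equation*}

We finish with the usual argument for the uniqueness of minimal realizations. Let $\calS\subset\bbR^{2n}$ be the reachable subspace of the realization just displayed. It is annihilated by $[C_*\ \ G]$. As $(A_*,B_*)$ is controllable, $\calS$ projects onto the second factor $\bbR^n$. The subspace $\{a:(a,0)\in\calS\}$ is $A_*$-invariant and lies in $\ker C_*$, so it is zero by observability. Thus $\calS=\{(Xb,b):b\in\bbR^n\}$ for some matrix $X$. Since $\calS$ is invariant, contains the range of the input matrix, and is annihilated by the output matrix,
\begin{equation*}
 A_*X+E=XA_*,\quad F=XB_*,\quad C_*X+G=0.
\end{equation*}
That is, $\bfV\in\calV_*$.
\hfill$\blacksquare$

\section{Conclusion and Future Directions}\label{sect:conclusion}

Near a minimal optimal LQG controller, coordinate-invariant RGD with a small enough constant step is, on a slice, a self-adjoint linear contraction up to a quadratic error. This yields the convergence theorem of Kraisler and Mesbahi, and its Hessian hypothesis holds automatically. The result is local, and we have not estimated the size of $\calU$ in terms of the plant data. Such an estimate is a natural next question. Another is the case of a non-minimal optimal controller, where the KM metric can degenerate and Lemma~\ref{lem:slice} no longer applies.

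\end{document}
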